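# Short proofs for the optimum *s*-gradient algorithm: sharp rate bounds, two-cycles, and superlinear switching in $\mathbb{R}^3$

Claude

*Autonomous unpublished manuscript*

**Summary.** We derive the main results of Pronzato, Wynn and Zhigljavsky on the optimum $s$-gradient algorithm for a positive-definite quadratic function from one orthogonality relation, by expanding two squares. When the initial spectral measure has at least $s+1$ support points, this gives their two monotone sequences, with the sharp bounds and the worst-case measure, in any real Hilbert space. It also describes the measures of period two, and shows that their algorithms switching between $s=1$ and $s=2$ converge superlinearly in $\mathbb{R}^3$, with improved estimates. Neither identities between moment determinants nor optimum design theory are needed.

## 1 Introduction

Since Akaike (1959), steepest descent on a quadratic function has been studied as a transformation of probability measures on the spectrum. Forsythe (1968) treated the optimum $s$-gradient algorithm, that is, conjugate gradients restarted every $s$ steps. Pronzato, Wynn and Zhigljavsky (2009), cited below as PWZ, continued this analysis. They do not single out one main theorem but announce three results, and we prove all three.

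First, two sequences $(r_k)$ and $(q_k)$ are non-decreasing and have sharp bounds, reached at the same measure (PWZ, Theorems 4 and 6). The original proof requires a sign-counting argument for the support, and then, for each sequence, a monotonicity calculation and a theorem of optimum design. Second, for $s=2$, the limiting measures in $\mathbb{R}^d$ have three or four support points, and those with four satisfy an explicit equation (PWZ, Sects. 1.4.1 and 1.4.2). The equation is obtained there from Jacobians and long calculations with determinants. Third, two algorithms that switch between $s=1$ and $s=2$ converge superlinearly in $\mathbb{R}^3$ (PWZ, Theorems 10 and 11). The only earlier proof we know is the original one, which rests on an identity between Hankel determinants.

The work closest to ours concerns $(q_k)$ in finite dimension. Faber *et al.* (2023, Theorem 3.3) obtain its monotonicity, together with non-termination, by testing against an arbitrary monic polynomial. Colbrook *et al.* (2026a, Lemma 2; 2026b, Lemma 2.1) write its increment as a mean square. We borrow both ideas, and for the monotonicity of $(q_k)$ alone our argument is no shorter than theirs. The simplification is that a single lemma combining them serves both sequences and replaces all the machinery listed above. The worst-case measure then comes from a sum over roots of unity, the four-point equation from one polynomial division, and superlinear convergence from one trial polynomial.

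Sect. 2 contains the lemma and the result on monotone sequences. Limiting measures are described in Sect. 3, and the switching algorithms are analyzed in Sect. 4.

## 2 The algorithm and its monotone sequences

Let $A$ be a bounded self-adjoint operator on a real Hilbert space $\mathcal H$, with spectral boundaries $0<m<M$, and put $\varrho=M/m$. The function to be minimized is $f(x)=\frac12(Ax,x)$. The optimum $s$-gradient algorithm takes for $x_{k+1}$ the minimizer of $f$ among the points $p(A)x_k$, where $p$ is a polynomial with $\deg p\le s$ and $p(0)=1$. Write $g_k=Ax_k$, and let $\gamma_k$ be the coefficient of $t^s$ in the optimal polynomial. The two sequences of interest are

$$
r_k=\frac{f(x_{k+1})}{f(x_k)},\qquad q_k=\frac{\|g_{k+1}\|^2}{\gamma_k^2\,\|g_k\|^2}.
$$

### 2.1 Updating rules

Let $\nu_k$ be the spectral measure of $A$ for the unit vector $g_k/\|g_k\|$. With any probability measure $\nu$ on $[m,M]$ we associate the probability measure $\sigma$ proportional to $t^{-1}\nu$, and the number

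$$
r(\nu)=\min\Big\{\int p^2\,d\sigma:\ \deg p\le s,\ p(0)=1\Big\}. \tag{1}
$$

Since $2f(x_k)=(A^{-1}g_k,g_k)$, we have $r_k=r(\nu_k)$. If $\nu$ has at most $s$ support points, then $r(\nu)=0$ and the algorithm terminates. We denote by $\mathcal M_s$ the set of probability measures on $[m,M]$ with at least $s+1$ support points.

Let $\nu\in\mathcal M_s$, so that no nonzero polynomial of degree at most $s$ vanishes in $L^2(\nu)$. The minimizer $Q$ in (1) is orthogonal to $t,\dots,t^s$ in $L^2(\sigma)$, which means

$$
\int Qh\,d\nu=0\qquad\text{whenever }\deg h<s. \tag{2}
$$

As $Q$ is not orthogonal to itself, its degree is exactly $s$. It is therefore a multiple of $P$, the monic orthogonal polynomial of degree $s$ for $\nu$. Put $q(\nu)=\int P^2d\nu$. Both $r(\nu)$ and $q(\nu)$ are positive.

For $\nu=\nu_k$ we have $g_{k+1}=Q(A)g_k$. Hence $q_k=q(\nu_k)$, and one iteration replaces $\nu$ and $\sigma$ by

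$$
\nu'=\frac{P^2}{q(\nu)}\,\nu,\qquad \sigma'=\frac{Q^2}{r(\nu)}\,\sigma. \tag{3}
$$

A prime will always refer to the next iteration.

### 2.2 Rates of convergence

The two rules in (3) have the same form. To treat them together, we read the symbols $\xi,U,c,\mathcal U$ from either row of the following table.

| $\xi$ | $U$ | $c$ | $\mathcal U$ |
|---|---|---|---|
| $\sigma$ | $Q$ | $r(\nu)$ | polynomials of degree at most $s$ equal to $1$ at $0$ |
| $\nu$ | $P$ | $q(\nu)$ | monic polynomials of degree $s$ |

In both cases $U\in\mathcal U$, $c=\int U^2d\xi$ and $\xi'=U^2\xi/c$.

**Lemma 1.** *For $\nu\in\mathcal M_s$ and every $p\in\mathcal U$,*

$$
\int (p-U)^2\,d\xi=\int p^2\,d\xi-c, \tag{4}
$$

$$
\frac1c\int (pU-c)^2\,d\xi=\int p^2\,d\xi'-c. \tag{5}
$$

*Proof.* The difference $p-U$ has the form $th$ in the first row and $h$ in the second, with $\deg h<s$. So (2) gives $\int pU\,d\xi=\int U^2d\xi=c$. Now expand the two squares. ■

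Let $T_s$ be the Chebyshev polynomial, $T_s(\cos\theta)=\cos s\theta$, and define

$$
R_s^*=T_s^{-2}\Big(\frac{\varrho+1}{\varrho-1}\Big),\qquad q_s^*=\frac{(M-m)^{2s}}{2^{4s-2}},\qquad y_j=\frac{M+m}2+\frac{M-m}2\cos\frac{j\pi}s .
$$

Let $\nu_s^*$ be the distribution of $y_j$ when $j$ is uniform on $\{0,\dots,2s-1\}$. It gives weight $1/(2s)$ to $y_0$ and $y_s$, and weight $1/s$ to each of $y_1,\dots,y_{s-1}$.

**Theorem 1.** *If $\nu\in\mathcal M_s$, then $\nu'\in\mathcal M_s$ and*

$$
r(\nu)\le r(\nu')\le R_s^*,\qquad q(\nu)\le q(\nu')\le q_s^* .
$$

*Each of the equalities $r(\nu)=R_s^*$ and $q(\nu)=q_s^*$ holds if and only if $\nu=\nu_s^*$. In particular, if $\nu_0\in\mathcal M_s$, the algorithm never terminates, and $(r_k)$ and $(q_k)$ are non-decreasing and bounded by $R_s^*$ and $q_s^*$.*

*Proof.* By (5), $\int p^2d\xi'\ge c>0$ for every $p\in\mathcal U$. Any $s$ points of $[m,M]$ are zeros of some $p\in\mathcal U$, so $\nu'\in\mathcal M_s$. The choice $p=U'$ now gives $c'\ge c$.

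Put $T(t)=T_s\big((2t-M-m)/(M-m)\big)$. On $[m,M]$ we have $T^2\le1$, with equality exactly at $y_0,\dots,y_s$. Choose $\kappa$ so that $\kappa T\in\mathcal U$. The value of $T$ at $0$ and its leading coefficient $2^{2s-1}/(M-m)^s$ give $\kappa^2=R_s^*$ in the first row and $\kappa^2=q_s^*$ in the second. Taking $p=\kappa T$ in (4) shows that $c\le\kappa^2$ throughout $\mathcal M_s$. Equality holds exactly when $T^2=1$ on the support and $U=\kappa T$. In either row, this says that

$$
\operatorname{supp}\nu\subseteq\{y_0,\dots,y_s\}\quad\text{and}\quad\int Th\,d\nu=0\ \text{ whenever }\deg h<s. \tag{6}
$$

The measure $\nu_s^*$ satisfies (6). Indeed, with $\theta=j\pi/s$, the value $h(y_j)$ is a combination of the $\cos i\theta$, $0\le i<s$. So $(Th)(y_j)$ is a combination of the $\cos (s\pm i)\theta$. These sum to zero over $j=0,\dots,2s-1$, because $0<s\pm i<2s$.

No other probability measure satisfies (6). By interpolation, any function on $\{y_0,\dots,y_s\}$ can be written as $T(aT+h)=a+Th$ with $\deg h<s$, and (6) forces its integral to be $a$. ■

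*Remark 1.* Bounding $r_k$ by comparison with $T$ is the method of Meinardus (1963) and Forsythe (1968), recalled in Remark 5 of PWZ. The cases of equality in this bound for conjugate gradients are studied by Meinardus (1963) and Li (2008). Condition (6) does not depend on the row of the table, which explains why the two design problems in PWZ lead to the same measure. □

## 3 Asymptotic behavior

For $p=U'$, identity (5) reads

$$
\int (UU'-c)^2\,d\xi=c\,(c'-c). \tag{7}
$$

The increment of either sequence thus measures how far $PP'$ is from being constant on the support.

**Theorem 2.** *For $\nu\in\mathcal M_s$ the following are equivalent:*

*(a) $\nu''=\nu$;*

*(b) $r(\nu')=r(\nu)$;*

*(c) $q(\nu')=q(\nu)$;*

*(d) $PV$ is constant on the support of $\nu$ for some monic polynomial $V$ of degree $s$.*

*These conditions always hold when $\nu$ has $s+1$ support points, and never when it has more than $2s$. If $\mathcal H=\mathbb{R}^d$ and $\nu_0\in\mathcal M_s$, every limit point of $(\nu_k)$ belongs to $\mathcal M_s$ and satisfies them.*

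*Proof.* By monotonicity, (a) implies (b) and (c). By (7), each of these implies (d) with $V=P'$. If (d) holds, the constant is $\int PV\,d\nu=q(\nu)$, so $V\nu'=P\nu$. Then $V$ is orthogonal in $L^2(\nu')$ to all polynomials of degree less than $s$, and $V=P'$. Since $\nu''$ is proportional to $(PP')^2\nu$, (a) follows.

A polynomial of degree $2s$ takes a given value at most $2s$ times, so (d) allows at most $2s$ support points. If there are exactly $s+1$, then $P$ vanishes at none of them, because $\nu'\in\mathcal M_s$. Let $V$, of degree at most $s$, interpolate $q(\nu)/P$ at these points. Then $\int PV\,d\nu=q(\nu)$, so $V$ is monic of degree $s$ by (2), and (d) holds.

Finally, let $\nu$ be a limit point of $(\nu_k)$, with $\mathcal H=\mathbb{R}^d$. By (4) and Theorem 1, $\int p^2d\nu\ge q_0>0$ for every monic $p$ of degree $s$, so $\nu\in\mathcal M_s$. On $\mathcal M_s$ the linear system defining $P$ is nonsingular, so $q(\nu)$ and $\nu'$ depend continuously on the weights. Hence $q(\nu)=\lim q_k=q(\nu')$. ■

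For $s=2$, the limit points therefore have three or four support points, and every three-point measure satisfies $\nu''=\nu$. The remaining case is as follows.

**Corollary 1.** *Let $s=2$ and let $\nu$ have support $\lambda_1<\lambda_2<\lambda_3<\lambda_4$. Write*

$$
P=t^2-St+D,\quad (t-\lambda_1)(t-\lambda_4)=t^2-S_1t+D_1,\quad (t-\lambda_2)(t-\lambda_3)=t^2-S_2t+D_2 .
$$

*Then $\nu''=\nu$ if and only if*

$$
S(S-S_1)(S-S_2)+(S-S_1)(D_2-D)+(S-S_2)(D_1-D)=0. \tag{8}
$$

*Proof.* Condition (d) says that $\prod_i(t-\lambda_i)$ leaves a constant remainder on division by $P$. Modulo $P$, its two quadratic factors are $(S-S_i)t+(D_i-D)$, $i=1,2$. Multiply them and replace $t^2$ by $St-D$. The coefficient of $t$ is the left side of (8). ■

*Remark 2.* For $\lambda_1=m$ and $\lambda_4=M$, (8) is the equation $E=0$ of PWZ, with $E$ given by their formula (1.31). The periodicity of limit points and of $(s+1)$-point measures, and the bound $2s$, are due to Forsythe (1968). The constancy of $PP'$ on limiting supports is also used by PWZ, by Faber *et al.* (2023, Theorem 4.2), and by Colbrook *et al.* (2026a, Sect. 4.3) in their parameterization of four-point cycles. We do not consider whether the even iterates have a single limit point. This is Forsythe's conjecture, which Colbrook *et al.* (2026b) prove for $s=2,3$ and disprove for $s\ge4$. □

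## 4 Switching algorithms

In this section $q$, $P$ and primes refer to steepest descent ($s=1$), while $r^{(2)}(\nu)$ denotes the rate (1) for $s=2$. We put $\Delta(\nu)=q(\nu')-q(\nu)$. By Theorem 1, the values of $\Delta$ along a steepest-descent trajectory are non-negative, and their sum is at most $q_1^*=(M-m)^2/4$.

### 4.1 A comparison between $s=1$ and $s=2$

For $s=1$, the polynomial squared in (7) is a quadratic. It can therefore be used as a trial polynomial for $s=2$.

**Lemma 2.** *For every $\nu\in\mathcal M_1$ we have $r^{(2)}(\nu)\le B\,\Delta(\nu)$, where $B=\varrho\,q_1^*/m^4$.*

*Proof.* Write $q=q(\nu)$, $P=t-a$ and $P'=t-b$, where $a$ and $b$ are the means of $\nu$ and $\nu'$. Let $W=PP'-q$. On the orthonormal pair $1,\ P/\sqrt q$ of $L^2(\nu)$, the form $\int t\varphi\psi\,d\nu$ has matrix

$$
\begin{pmatrix}a&\sqrt q\\ \sqrt q&b\end{pmatrix}.
$$

Its eigenvalues are at least $m$, so $W(0)=ab-q\ge m^2$. Take $p=W/W(0)$ in (1). Since $\sigma\le\varrho\,\nu$, identity (7) gives

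$$
r^{(2)}(\nu)\le\frac{\varrho}{m^4}\int W^2d\nu=\frac{\varrho\,q}{m^4}\,\Delta(\nu)\le B\,\Delta(\nu).\qquad\blacksquare
$$

*Remark 3.* For $\nu=\nu_k$, the trial point $W(A)x_k/W(0)$ lies on the line through the steepest-descent iterates $x_k$ and $x_{k+2}$. Extrapolation along this line is the acceleration device of Forsythe and Motzkin (1951). □

### 4.2 Superlinear convergence in $\mathbb{R}^3$

The two procedures of PWZ are the following.

**Algorithm A.** Given $n$ and $\epsilon>0$, follow steepest descent up to the first index $k^*$ with $\Delta(\nu_{k^*})<\epsilon$. From $x_{k^*}$, use $s=2$ until $n$ iterations have been made in all.

**Algorithm B.** Given integers $m_1,m_2\ge1$, repeat a cycle made of $m_1$ iterations with $s=1$ followed by $2m_2$ iterations with $s=2$.

Their performance is measured by the global rate $R_n=[f(x_n)/f(x_0)]^{1/n}$. We set $R_n=0$ and $\log R_n=-\infty$ once the minimizer has been reached.

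**Theorem 3.** *Let $\mathcal H=\mathbb{R}^3$ and let $\nu_0$ have three support points.*

*(i) For Algorithm A with $\epsilon=C\log(n)/n$, where $C>0$ is fixed, $R_n=O(\log(n)/n)$. In particular,*

$$
\limsup_{n\to\infty}\frac{\log R_n}{\log n}\le-1<-\frac12 .
$$

*(ii) For Algorithm B, $R_n=O\big(n^{-2m_2/(m_1+2m_2)}\big)$. In particular, $R_n\to0$.*

*Proof.* An iteration with $s=2$ from a two-point measure reaches the minimizer. We may thus assume that each run of iterations with $s=2$ starts from a three-point measure $\nu$. By Theorem 2, the measure returns to $\nu$ after every two iterations of the run, and all iterations of the run have the same rate. By Lemma 2, this rate is at most $B\Delta(\nu)$. Every other iteration has rate at most $1$.

(i) The first $k^*$ values of $\Delta$ are at least $\epsilon$, so $k^*\le q_1^*/\epsilon=q_1^*n/(C\log n)$. For large $n$ we have $k^*<n$ and $B\epsilon\ge1/n$, whence

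$$
R_n\le(B\epsilon)^{1-k^*/n}\le B\epsilon\,n^{k^*/n}\le B\,e^{q_1^*/C}\,\epsilon .
$$

(ii) The runs with $s=2$ have even length and so leave the measure unchanged. They therefore start at successive instants $m_1,2m_1,\dots$ of one steepest-descent trajectory of measures, and their rates, counted once per run, sum to at most $Bq_1^*$. The first $n$ iterations contain $J=\lfloor n/(m_1+2m_2)\rfloor$ complete cycles. For $J\ge1$, the arithmetic–geometric mean inequality gives

$$
R_n\le\Big(\frac{Bq_1^*}{J}\Big)^{2m_2J/n},
$$

and the exponent equals $2m_2/(m_1+2m_2)+O(1/n)$. ■

*Remark 4.* Theorems 10 and 11 of PWZ assert that the upper limit in (i) is less than $-1/2$ and that $R_n\to0$ in (ii). Their estimate for Algorithm A uses the small rate at every other iteration only, which gives the exponent $-1/2$. Using it at every iteration, as Theorem 2(b) permits, gives $-1$ and with it the strict inequality. □
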